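# Ordinary Augmentation Solves General Integer Programs in Time Subpolynomial in the Variable Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schulz and Weismantel showed that $\max\{wx: Ax=b,\ 0\le x\le u,\ x\in\mathbb Z^d\}$ can be solved in oracle-polynomial time from a feasible point and a *directed* augmentation oracle. They asked what remains true for an *ordinary* augmentation oracle. The published bounds that are polynomial in $d$ grow at least linearly with $U=\max_j u_j$.

We show that a feasible point and the ordinary oracle suffice to solve the program in time $2^{O(\sqrt{\log d\,\log U})}$ times a polynomial in the input size. This is $U^\varepsilon$ times a polynomial for every fixed $\varepsilon>0$. If $A$ and a bound $\kappa$ on the entries of its circuits are given, $\kappa$ can replace $U$ in the exponent. With lattice reduction, the exponent becomes $d^{1/3}$ up to logarithmic factors in the input size. The time is polynomial if a second oracle approximates shortest lattice vectors within a polynomial factor. Whether the ordinary oracle alone always yields polynomial time remains open.

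## 1. Introduction

A primal algorithm improves a feasible solution until no improvement is left. How much must the improvement routine be able to do for this to be efficient? We study the question for the program

$$\max\{wx: x\in\mathcal F\},\qquad \mathcal F=\{x\in\mathbb Z^d: Ax=b,\ 0\le x\le u\},\tag{1}$$

with integral data and $d\ge2$. Let $U,W\ge2$ be integer upper bounds on the numbers $u_j$ and $|w_j|$, and put $\ell=d+\log U+\log W$. Logarithms are binary.

For 0/1-programs, it is enough to have a routine that finds a better feasible point for any given linear objective (Grötschel and Lovász 1995, Schulz et al. 1995). For general bounds, Schulz and Weismantel (2002, Theorems 2.1 and 2.5) need a directed routine, which can price the increase and the decrease of each variable independently. They call it $O(d\log(dWU))$ times. Their paper ends by asking how far this result extends to the ordinary routine.

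**Main result.** Given a feasible point and the ordinary oracle, we solve (1) deterministically in time

$$2^{O(\sqrt{\log d\,\log U})}\,\ell^{O(1)}.$$

The algorithm does not need $A$ or $b$. It uses the oracle only for the set $\mathcal F$ itself, and never for other bounds or right-hand sides. If $A$ is given together with a bound $\kappa$ on the entries of its circuits, then $\kappa$ can replace $U$ in the exponent, at a cost polynomial in the size of $A$. Section 3 combines the method with lattice reduction.

These bounds are not polynomial in general, so they answer the question of Schulz and Weismantel only in part. When a directed oracle is available, their algorithm remains the faster one.

The method rests on a dichotomy. Long steps make progress in a quadratic potential. Short steps are lattice vectors that we can reuse without the oracle, to round solutions of linear programs. We record the short vectors in a chain of subspaces and bound how often the chain must be rebuilt.

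**Related work.** With the ordinary oracle, bit scaling takes $O(dU\log W)$ calls; see Onn (2007) and Del Pia and Michini (2022). Chubanov (2021) constructs a path of length at most $dU$ from an oracle that only verifies optimality. These results hold for arbitrary sets of integer points in a box. Alternatively, one can learn $\ker A$ from the oracle's answers and apply the algorithm of Lenstra (1983), in time exponential in $d$. We know of no published bound for the ordinary oracle that is sublinear in $U$ and polynomial in $d$. Refined analyses of the directed algorithm are due to Le Bodic et al. (2018) and Deza et al. (2022).

Several of our tools have earlier sources.

- The alternative between rounding and thin directions goes back to Lenstra (1983), and the rounding procedure is that of Babai (1986).
- Our pivot is an oracle version of the parametric step of Gass and Saaty (1955).
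- Measuring a level set by its coordinate maxima follows the max central path of Allamigeon et al. (2022).
- Barrier functions enter augmentation with Wallacher and Zimmermann (1992). The shifted logarithmic potential of Lemma 2.3, and the gap to its tangent, also appear in the bound on split rank by Bhardwaj and Narayanan (2026).
- The treatment of circuits uses the proximity argument of Cook et al. (1986).

## 2. From AUG to OPT

Section 2.1 states the main theorem and reduces it to a perturbed optimization problem. Section 2.2 develops three ways of using the oracle, and §2.3 constructs the chain of subspaces. Section 2.4 gives the algorithm.

### 2.1. The main result

We are given $u$, $w$, a point $x^0\in\mathcal F$, and an oracle for the following problem.

> **Augmentation (AUG).** Given $c\in\mathbb Q^d$ and $x\in\mathcal F$, return $x'\in\mathcal F$ with $cx'>cx$, or report that there is none.

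Running times count bit operations, including those for writing queries, and oracle calls. A *circuit* of $A$ is a nonzero integral vector in $\ker A$ with coprime entries and inclusion-minimal support. We write $\langle A\rangle$ for the encoding length of $A$.

**Theorem 2.1.** *Let $\mathcal F$ be given by $x^0$, $u$, and an* (AUG) *oracle.*

(a) *Problem* (1) *can be solved deterministically in time $2^{O(\sqrt{\log d\log U})}\ell^{O(1)}$. In particular, time $U^\varepsilon\ell^{O(1/\varepsilon)}$ suffices for every $0<\varepsilon\le1$.*

(b) *Suppose that $A$ is also given, with an integer $\kappa\ge2$ that bounds the absolute values of the entries of its circuits. Then time $2^{O(\sqrt{\log d\log\kappa})}(\ell+\langle A\rangle)^{O(1)}$ suffices.*

Part (b) gives polynomial time for polynomially bounded circuits, whatever the value of $U$. For such matrices, Theorem 3.2 of Schulz and Weismantel (2002) does not need $A$, but requires an oracle that maximizes $wz/\|z\|_1$.

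Both parts follow from an algorithm for one intermediate problem.

> **Perturbed Optimization (PERT).** Given $v\in\mathbb Z^d$, $x\in\mathcal F$, and integers $\Gamma\ge1$, $Q\ge2$ with $\max_{x'\in\mathcal F}vx'\le vx+\Gamma$, find a point that maximizes $v+\xi$ over $\mathcal F$ for some $\xi$ with $\|\xi\|_\infty\le\Gamma/Q$.

**Theorem 2.2.** *With an* (AUG) *oracle,* (PERT) *can be solved in time $2^{O(\sqrt{\log d\log Q})}\sigma^{O(1)}$, where $\sigma$ is the encoding length of $(u,v,x,\Gamma,Q)$.*

*Proof of Theorem 2.1.* We maintain $x\in\mathcal F$ and an integer $\Gamma$ such that $wx$ is within $\Gamma$ of the optimal value. Initially, $x=x^0$ and $\Gamma=dWU$. It suffices to find a point within $\Gamma/2$ of the optimal value by one instance of (PERT). We then replace $\Gamma$ by $\lfloor\Gamma/2\rfloor$, and after $O(\ell)$ rounds $\Gamma=0$.

(a) Solve (PERT) with $v=w$ and $Q=2dU$. The output $x'$ and an optimal solution $x^*$ satisfy

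$$w(x^*-x')\le\|\xi\|_\infty\|x^*-x'\|_1\le\Gamma/2.$$

The first time bound follows from Theorem 2.2. The second follows from the inequality of arithmetic and geometric means.

(b) Compute an optimal vertex $\hat x$ of the linear relaxation. Let $J=\{j:\hat x_j\in\{0,u_j\}\}$ and $\rho(x)=\sum_{j\in J}|x_j-\hat x_j|$. On the box $0\le x\le u$, the function $\rho$ is affine with coefficients in $\{0,\pm1\}$.

For $x\in\mathcal F$, we can compute in polynomial time a conformal decomposition $\hat x-x=\sum_i\lambda_iz^i$. Here $\lambda_i>0$, and the $z^i$ are at most $d$ circuits whose signs agree with those of $\hat x-x$. The decomposition has two consequences.

First, optimality of $\hat x$ gives $wz^i\ge0$. Thus $x+\sum_i\lfloor\lambda_i\rfloor z^i$ is feasible, is at least as good as $x$, and lies within $\ell_1$-distance $D=d^2\kappa$ of $\hat x$. We may therefore assume $\rho(x)\le D$ for the current point, and $\rho(x^*)\le D$ for some optimal solution $x^*$.

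Second, the columns outside $J$ are linearly independent, so every circuit has a nonzero entry in $J$. Hence $\|x'-\hat x\|_1\le d\kappa\,\rho(x')$ for all $x'\in\mathcal F$.

Let $v$ be the linear part of $4Dw-\Gamma\rho$. No feasible point exceeds $vx$ by more than $5D\Gamma$. Solve (PERT) with this gap bound and $Q=5Dd\kappa$, so that $\|\xi\|_\infty\le\Gamma/(d\kappa)$. The output $x'$ satisfies

$$4Dw(x^*-x')-\Gamma\rho(x^*)+\Gamma\rho(x')\le\|\xi\|_\infty\|x^*-x'\|_1\le\Gamma\bigl(\rho(x^*)+\rho(x')\bigr).$$

Therefore $w(x^*-x')\le\Gamma/2$. Since $Q=5d^3\kappa^2$, the time bound follows. □

### 2.2. Three uses of the oracle

Fix an instance of (PERT). Put $n=2d+1$ and map $x'\in\mathcal F$ to

$$\bigl(vx+\Gamma+1-vx',\ \ x'+\mathbf 1,\ \ u-x'+\mathbf 1\bigr)\in\mathbb Z^n.$$

Let $S$ be the image of $\mathcal F$, and let $\bar y$ be the image of $x$. Then

$$S=\{y\in\bar y+\Lambda: y>0\},\qquad \Lambda=\{(-vz,z,-z):z\in\mathbb Z^d,\ Az=0\}.$$

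The lattice $\Lambda$ is unknown to us. It contains all integral vectors of its linear span.

From now on, a point is *optimal for $c$* if it minimizes $c$ over $S$. Given $y\in S$ and a rational $c$, the oracle returns $y'\in S$ with $cy'<cy$, or reports that $y$ is optimal for $c$.

Put $\epsilon=1/(d(U+2))$, $\omega=(1,\epsilon,\dots,\epsilon)$, and $\mu_0=3\Gamma$. The last $2d$ coordinates have a constant sum on $S$, and $\omega\bar y\le\Gamma+2\le\mu_0$. To solve (PERT), it suffices to find

$$y\in S\text{ that is optimal for }\omega+\delta,\text{ for some }\delta\text{ with }0\le\delta_j\le\Gamma/Q.\tag{2}$$

Indeed, write $\delta=(\delta_1,\delta',\delta'')$. The preimage of $y$ then maximizes $v+(\delta''-\delta')/(1+\delta_1)$.

Let $M$ be an integer of polynomial encoding length that bounds $2\mu_0/\epsilon$ and all entries of points of $S$. The first lemma produces an optimal point for a perturbed objective.

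**Lemma 2.3.** *Let $p\in\mathbb Q^n_{>0}$, $\mu\in\mathbb Q_{>0}$, $x\in S$, and $\Psi(y)=py+\mu\sum_j\ln y_j$. With at most $1+6\Psi(x)/\mu$ oracle calls, each with polynomial additional work, one finds $y^\circ\in S$ such that $py^\circ\le\Psi(x)$ and $y^\circ$ is optimal for $p+\delta$, where $\delta_j=\mu/y_j^\circ$.*

*Proof.* Start at $y=x$. Call the oracle with $g=\nabla\Psi(y)$, and stop if $y$ is optimal for $g$. If the oracle returns $y+z$, double $z$ as long as $y+2z>0$. Then $y+z\in S$ and $gz<0$. Moreover, $t_j=z_j/y_j\le-1/2$ for some $j$. We have

$$\Psi(y+z)=\Psi(y)+gz-\mu\sum_j\bigl(t_j-\ln(1+t_j)\bigr).$$

Every summand is nonnegative, and one is at least $\ln2-1/2>1/6$. Moving to $y+z$ thus lowers $\Psi$ by more than $\mu/6$. Both bounds follow from $\Psi(y)\ge py\ge0$ on $S$. □

The second lemma changes the objective while keeping an optimal point.

**Lemma 2.4.** *Let $a,g\in\mathbb Z^n$, and let $y$ be optimal for $a$. In oracle-polynomial time, one can either confirm that $y$ is optimal for $g$, or find $z$ such that $gz<0$ and $y+z\in S$ is optimal for $a'=(az)g-(gz)a$.*

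*Proof.* One call decides whether $y$ is optimal for $g$. Suppose it is not, and put $c_t=(1-t)a+tg$ for $0\le t\le1$. For $z\in S-y$ with $gz<0$, define

$$t(z)=\frac{az}{az-gz}\in[0,1),$$

and let $t^*$ be the least of these numbers. Then $y$ is optimal for $c_t$ exactly when $t\le t^*$. For $t>t^*$, the oracle supplies some $z$ with $t(z)<t$.

Bisection therefore maintains an interval and a vector $z$ with $t_-\le t^*\le t(z)<t_+$. All numbers $t(z)$ have denominator at most $M\|a-g\|_1$, so after polynomially many steps $t(z)=t^*$. Since $c_{t^*}z=0$, the point $y+z$ is also optimal for $c_{t^*}$. This vector is a positive multiple of $a'$. □

For $R\in\mathbb Q^n_{>0}$, put $\langle y,z\rangle_R=\sum_jy_jz_j/R_j^2$. Let $\|\cdot\|_R$ and $\operatorname{dist}_R$ be the associated norm and distance. The symbol $V^\perp$ always denotes the space of linear functions that vanish on $V$.

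The third lemma changes the objective by an element of $V^\perp$. The size of this change affects the running time only through its encoding length.

**Lemma 2.5.** *Let $V$ be a rational subspace, and let $c$ be rational with $c_j\ge1/R_j$ for all $j$. Let $y\in S$ be optimal for a given rational vector in $c+V^\perp$, with $cy\le B$. Let $0<\theta\le1\le B$. In time polynomial in $B/\theta$ and the encoding length of the data, one finds either a point optimal for $c$, or a vector $z\in S-S$ with $0<\operatorname{dist}_R(z,V)\le\theta$.*

*Proof.* Let $\pi$ be the $R$-orthogonal projection with kernel $V$, and put $f(y)=\|\pi y\|_R^2$. Note that $\|y\|_R\le cy$ on $S$. We work in phases with parameter $\nu$, starting at $\nu_0=1/(100B)$. The potential of a phase is

$$\Phi_\nu(y)=cy-\nu f(y).$$

Its gradient $g$ at $y$ is given by $gz=cz-2\nu\langle\pi y,z\rangle_R$. Thus $g\in c+V^\perp$, and

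$$\Phi_\nu(y+z)=\Phi_\nu(y)+gz-\nu f(z).\tag{3}$$

We maintain an integral vector $a$ for which $y$ is optimal and which is a positive multiple of an element of $c+V^\perp$. Apply Lemma 2.4 to $a$ and an integral positive multiple of $g$.

If $y$ is optimal for $g$, the phase ends and $\nu$ is halved. Otherwise, we obtain $z$ with $az\ge0>gz$. On $V$, both $a$ and $g$ are positive multiples of $c$, so $z\notin V$. If $f(z)\le\theta^2$, we return $z$. If not, we replace $y$ by $y+z$ and $a$ by $a'$, which again has the required form. By (3), this move lowers $\Phi_\nu$ by more than $\nu\theta^2$.

We claim that throughout

$$cy\le2B,\qquad \Phi_\nu(y)\le B+4(\nu_0-\nu)B^2.\tag{4}$$

This holds initially. Halving $\nu$ preserves it, because $f(y)\le4B^2$. A move from $y$ to $y'$ preserves the second inequality. For the first, note that

$$|gs-cs|\le4\nu B\,\|s\|_R\le cs/25\qquad\text{for all }s\in S.$$

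Hence $gy'<gy$ gives $cy'\le3B$. It follows that

$$cy'=\Phi_\nu(y')+\nu f(y')\le B+13\nu_0B^2\le2B,$$

which proves the claim.

Let $y^*$ be optimal for $c$, so that $\|y^*\|_R\le B$. At the end of a phase, $gy\le gy^*$, and therefore

$$cy-cy^*\le2\nu\|y\|_R\|y-y^*\|_R\le12\nu B^2.$$

Every phase, including the first, thus starts with $\Phi_\nu(y)\le cy^*+100\nu B^2$. By (4), $\Phi_\nu(y)\ge cy^*-4\nu B^2$ at all times. So a phase has at most $104B^2/\theta^2$ moves.

Let $q$ be a common denominator of $c$. After $O(\log(Bq))$ phases, we have $12\nu B^2<1/q$, and $y$ is optimal for $c$.

Finally, the integral multiple of $g$ has polynomial encoding length. A move multiplies $\|a\|_\infty$ by at most $2nM$ times the largest absolute entry of that multiple. Hence the encoding length of $a$ grows by only a polynomial amount per move. □

### 2.3. Ladders

Fix an integer $K\ge2$ and put $\eta=1/(4Kn^2)$. The algorithm stores a finite set $Z\subseteq\Lambda$ of vectors of polynomial encoding length.

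Call a subspace $V$ *closed* for $(Z,R)$ if it contains every $z\in Z$ with $\operatorname{dist}_R(z,V)\le\eta$. Starting from $V=\{0\}$, adjoin vectors $z\in Z$ with $0<\operatorname{dist}_R(z,V)\le\eta$ as long as possible. By induction, every subspace met on the way lies in every closed subspace. The result is therefore the smallest closed subspace, which we denote by $\operatorname{cl}(Z,R)$. It has three properties.

- **(C1)** If $Z\subseteq Z'$ and $R\le R'$, then $\operatorname{cl}(Z,R)\subseteq\operatorname{cl}(Z',R')$.
- **(C2)** Adding vectors of $\operatorname{cl}(Z,R)$ to $Z$ does not change $\operatorname{cl}(Z,R)$.
- **(C3)** For every rational $s\in\operatorname{cl}(Z,R)$, one can compute in polynomial time $z\in\Lambda\cap\operatorname{cl}(Z,R)$ with $\|z-s\|_R\le\eta\sqrt n/2$.

The first two follow from minimality. For the third, the adjoined vectors form a basis whose Gram–Schmidt lengths are at most $\eta$. Babai's nearest-plane rounding then gives the bound.

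A *rung* is a triple $(x,\mu,V)$, consisting of $x\in S$, a rational $\mu>0$, and a rational subspace $V$, such that

$$\omega y\ge\omega x-\mu\qquad\text{for all real }y\in x+V\text{ with }y\ge0.$$

Its *cap* $C$ and its *range* $R=R(x,\mu,V)$ are

$$C=\{y\in x+V: y\ge0,\ \omega y\le\omega x+\mu\},\qquad R_j=\max_{y\in C}y_j.$$

The range can be computed by linear programming. It satisfies $R\ge x\ge\mathbf 1$ and is monotone in $V$.

Every rung has an objective that agrees with $\omega$ on $V$ and charges each coordinate in inverse proportion to its range.

**Lemma 2.6.** *For every rung, one can compute in polynomial time a vector $p\in\omega+V^\perp$ with*

$$\frac{\mu}{nR_j}\le p_j\le\frac{3\mu}{R_j}\qquad\text{for all }j.$$

*Proof.* These conditions are linear, so it suffices to prove existence. We have

$$R_j-x_j=\max\{z_j:z\in V,\ z\ge-x,\ \omega z\le\mu\}.$$

Duality gives $q^j\ge0$ and $\tau_j\ge0$ with

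$$e_j+q^j\in\tau_j\omega+V^\perp,\qquad (e_j+q^j)x+\tau_j\mu=R_j.$$

Divide by $R_j$ and average over $j$. We obtain $a$ and $\tau\ge0$ with $a_j\ge1/(nR_j)$, $a\in\tau\omega+V^\perp$, and $ax+\tau\mu=1$. In particular, $\tau\mu\le1$.

Duality applied to $\min\{\omega z:z\in V,\ z\ge-x\}\ge-\mu$ gives $\bar p\ge0$ with $\bar p\in\omega+V^\perp$ and $\bar px\le\mu$. Put

$$p=\mu a+(1-\tau\mu)\bar p.$$

Then $p\in\omega+V^\perp$, the lower bounds hold, and $px\le2\mu$. For $y\in C$, we get $py=px+\omega(y-x)\le3\mu$. Choosing $y$ with $y_j=R_j$ gives the upper bounds. □

If $V$ is spanned by stored short vectors, we can reduce $\mu$ without calling the oracle.

**Lemma 2.7.** *Let $(x,\mu,V)$ be a rung with range $R$ and $\operatorname{cl}(Z,R)=V$. In polynomial time, one finds a rung $(x',\mu/K,V)$ whose cap lies in the cap of $(x,\mu,V)$.*

*Proof.* Let $y^-$ minimize $\omega$ over $C$, and put $\beta=\omega y^-$. Then $\beta$ is also the minimum of $\omega$ over all nonnegative points of $x+V$. Moreover, $\omega y\le\beta+2\mu$ on $C$.

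Let $\hat y\in C$ be the average of $n$ points that attain $R_1,\dots,R_n$, so that $\hat y\ge R/n$. Put $t=1/(4K)$. By (C3), we find $x'\in x+(\Lambda\cap V)$ of the form

$$x'=(1-t)y^-+t(\hat y+s),\qquad s\in V,\qquad \|s\|_R\le\frac{\eta\sqrt n}{2t}<\frac1n.$$

Thus $\hat y\pm s>0$. It follows that $x'>0$, so $x'\in S$. It also follows that $\omega(\hat y-s)\ge\beta$, and hence

$$\omega(\hat y+s)\le2\omega\hat y-\beta\le\beta+4\mu.$$

Therefore $\omega x'\le\beta+\mu/K$, and $(x',\mu/K,V)$ is a rung. The caps are nested because $\omega x'+\mu/K\le\beta+2\mu/K\le\omega x+\mu$. □

Let $h$ be the least integer with $K^h\ge3Q$. A *ladder* for $Z$ is a sequence of rungs $(x^i,\mu_i,V_i)$, $i=0,\dots,m$, with ranges $R^i$, built as follows. Rung 0 is $(\bar y,\mu_0,\mathbb R^n)$. *Step $i$* sets

$$V_{i+1}=\operatorname{cl}(Z,R^i).$$

If $V_{i+1}\ne V_i$, the step keeps $x^i$ and $\mu_i$. Otherwise, it takes the next rung from Lemma 2.7. The ladder ends as soon as $\mu_m=\mu_0/K^h$.

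By induction, the subspaces and the caps are nested. Indeed, $R^i\le R^{i-1}$ gives $V_{i+1}\subseteq V_i$ by (C1). In either case of step $i$, the next triple is then a rung whose cap lies in the previous one. Consequently,

$$V_0\supseteq V_1\supseteq\dots\supseteq V_m,\qquad M\mathbf 1\ge R^0\ge R^1\ge\dots\ge R^m,\qquad m\le n+h.$$

The points $x^i$ are integral and bounded by $M$, and the subspaces $V_i$ with $i\ge1$ are spanned by vectors of $Z$. So encoding lengths do not accumulate, and a ladder can be built in time polynomial in $\sigma$, $\log K$, and $|Z|$.

Fix $0<\theta\le\eta$. An *obstruction at step $i$* is a vector $z\in\Lambda\cap V_i$ with

$$0<\operatorname{dist}_{R^i}(z,V_{i+1})\le\theta.$$

**Lemma 2.8.** *Given a ladder, one finds either a solution of* (2) *or an obstruction in $S-S$, in time polynomial in $\sigma$ and $1/\theta$.*

*Proof.* Take $p^i$ from Lemma 2.6 for rung $i$. Then $p^0=\omega$ and $p^{i+1}-p^i\in V_{i+1}^\perp$.

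Apply Lemma 2.3 to $p^m$, $\mu_m$, and $x^m$. Since $x^m\le R^m\le M\mathbf 1$, we have $\Psi(x^m)\le H\mu_m$ for $H=n(3+\lceil\log M\rceil)$. We obtain $y^\circ$ and $\delta$ with

$$p^my^\circ\le H\mu_m,\qquad \delta y^\circ=n\mu_m,\qquad 0<\delta_j\le\mu_m\le\Gamma/Q.$$

Put $c^i=p^i+\delta$. The point $y^\circ$ is optimal for $c^m$. For every $i$,

$$\sum_jy^\circ_j/R^i_j\le\sum_jy^\circ_j/R^m_j\le nH,$$

and hence

$$c^iy^\circ\le3nH\mu_i+n\mu_m\le4nH\mu_i.\tag{5}$$

We now climb from $i=m-1$ to $i=0$. Suppose that $y$ is optimal for $c^{i+1}$. By (5), $c^{i+1}y\le4nH\mu_{i+1}$. This gives $\delta y\le4nH\mu_i$ and

$$\sum_jy_j/R^i_j\le\sum_jy_j/R^{i+1}_j\le4n^2H.$$

Thus $c^iy\le16n^2H\mu_i$. So Lemma 2.5 applies with

$$V=V_{i+1},\qquad R=R^i,\qquad c=nc^i/\mu_i,\qquad B=16n^3H.$$

If every application returns an optimal point, we end with a point optimal for $c^0=\omega+\delta$. This solves (2).

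Otherwise, some application returns $z$ with $0<\operatorname{dist}_{R^i}(z,V_{i+1})\le\theta$. Let $i'\le i$ be the least index with $z\notin V_{i'+1}$. Then $z\in V_{i'}$. Since $V_{i'+1}\supseteq V_{i+1}$ and $R^{i'}\ge R^i$, the vector $z$ is an obstruction at step $i'$. □

### 2.4. Algorithm I: Rebuilding the ladder

```
ALGORITHM I
(1) Set Z := ∅ and θ := η. Build a ladder for Z.
(2) Apply Lemma 2.8 to the ladder.
(3) IF it solves (2), THEN STOP.
(4) ELSE let z be the obstruction, found at step i. Add z to Z,
    keep rungs 0,...,i, and rebuild the rest. GOTO (2).
```

The update in line (4) is legitimate. The new vector lies in $V_i\subseteq\dots\subseteq V_0$, so by (C2) it does not affect steps $0,\dots,i-1$. In contrast, $V_{i+1}$ grows strictly, because $\theta\le\eta$.

*Proof of Theorem 2.2.* We count the ladders that the algorithm builds. For $0\le s<h$, call the rungs with parameter $\mu=\mu_0/K^s$ the $s$th *epoch*. They share one point $x$.

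List their subspaces as $X_0\supsetneq X_1\supsetneq\cdots$, and repeat the last one until the list is $X_0,\dots,X_n$. By construction,

$$X_{t+1}=\operatorname{cl}\bigl(Z,R(x,\mu,X_t)\bigr)\qquad(0\le t<n).\tag{6}$$

Define $\phi_s=\sum_{t=1}^n\dim X_t\in\{0,\dots,n^2\}$.

Consider an update at step $i$, where rung $i$ belongs to epoch $s$. The earlier epochs are retained, and so are $x$, $\mu$, and $X_0$ in epoch $s$.

We show that no $X_t$ in epoch $s$ shrinks. The set $Z$ has grown, and a larger $X_t$ has a larger range. By (C1) and (6), it therefore has a larger successor $X_{t+1}$. The assertion follows by induction on $t$.

Before the update, the obstruction lay in $V_i\setminus V_{i+1}$. So $V_{i+1}$ was one of $X_1,\dots,X_n$, and this term grows strictly. Hence $\phi_s$ increases, and $(\phi_0,\dots,\phi_{h-1})$ increases lexicographically.

There are thus at most $(n^2+1)^h$ ladders, and the same number bounds $|Z|$. The total time is polynomial in $\sigma$, $K$, and $(n^2+1)^h$. Choose $K=2^{\lceil\sqrt{\log d\log Q}\,\rceil}$. Then $h\log n=O(\log d+\sqrt{\log d\log Q})$, and the theorem follows. □

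## 3. Lattice reduction

Algorithm I learns short vectors only from the oracle. Finding some of them in advance gives bounds in terms of the dimension. A *$\gamma$-SVP oracle* takes a basis of a rational lattice and returns a nonzero lattice vector whose Euclidean length is at most $\gamma$ times the minimum.

**Theorem 3.1.** *Let $\mathcal F$ be given by $x^0$, $u$, and an* (AUG) *oracle.*

(a) *Problem* (1) *can be solved deterministically in time $2^{O(d^{1/3}\log^{2/3}\ell)}\ell^{O(1)}$.*

(b) *If a $\gamma$-SVP oracle for lattices of rank at most $d$ is also available, for a given integer $\gamma\ge1$, then time $(\gamma\ell)^{O(1)}$ suffices.*

We use two published results. Exact shortest vectors in rank $k$ can be computed deterministically in time $2^{O(k)}$ times a polynomial (Micciancio and Voulgaris 2013). For $k\ge2$, slide reduction uses polynomially many such computations in rank at most $k$ to solve $\gamma$-SVP in rank at most $r$, with $\gamma\le(2k)^{2r/k}$ (Gama and Nguyen 2008; see Aggarwal et al. 2020, Equation (2)).

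Suppose that we can solve $\gamma$-SVP in rank at most $r$. *Algorithm II* is Algorithm I with $K=2$ and $\theta=\eta/\gamma$, and with the following loop before each execution of a step $i\ge1$.

```
(1) Set V := cl(Z, R^i).
(2) IF V = V_i or dim V_i − dim V > r, THEN leave the loop.
(3) Find z in (Z^n ∩ V_i) \ V whose R^i-distance from V is at most
    γ times the least possible. (Here Z^n is the integer lattice.)
(4) IF this distance exceeds η, THEN leave the loop.
(5) ELSE add z to Z. GOTO (1).
```

Line (3) is an instance of $\gamma$-SVP in the $R^i$-orthogonal projection of $\mathbb Z^n\cap V_i$ along $V$. Since $i\ge1$, the subspace $V_i$ lies in the span of $\Lambda$, so $z\in\Lambda$. Before storing $z$, we reduce it modulo $V$ by (C3). Then $\|z\|_{R^i}\le1$, and $z$ has polynomial encoding length.

Each added vector lies in $V_i$, so it leaves the earlier steps unchanged. It also enlarges $V$, so the loop adds at most $n$ vectors.

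*Proof of Theorem 3.1.* As in Theorem 2.1(a), it suffices to solve $O(\ell)$ instances of (PERT) with $Q=2dU$. Thus $h=O(\ell)$ and $\sigma=\ell^{O(1)}$.

Call step $i$ *open* if $i=0$ or $\dim V_i-\dim V_{i+1}>r$. A step that is not open has no obstruction. This is clear if $V_{i+1}=V_i$. Otherwise, the loop ended in line (4), so all vectors of $(\mathbb Z^n\cap V_i)\setminus V_{i+1}$ have distance greater than $\eta/\gamma$ from $V_{i+1}$.

The *record* of a ladder is the set of pairs $(i,\dim V_{i+1})$ over its open steps. It has at most $1+n/r$ elements, so there are at most $\ell^{O(1+n/r)}$ possible records.

We claim that no record occurs twice in a run. Take two ladders of the run, and let $i$ be the least step at which an update occurs between them. They share rungs $0,\dots,i$. Until the first update at step $i$, rung $i+1$ is retained as well, so step $i$ is open in the earlier ladder. That update strictly enlarges $V_{i+1}=\operatorname{cl}(Z,R^i)$, which cannot shrink afterwards because $Z$ only grows. The pair for step $i$ in the earlier record is therefore missing from the later one.

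The total time is thus polynomial in $\gamma$, $\ell^{1+n/r}$, and the cost of one SVP computation. For (b), take $r=d$, which bounds the rank of $\Lambda$. For (a), take

$$k=\lceil d^{1/3}\log^{2/3}\ell\rceil,\qquad r=\lceil k^2/\log\ell\rceil,\qquad \gamma=(2k)^{\lceil2r/k\rceil}.$$

Then $\gamma=2^{O(k)}\ell^{O(1)}$ and $(n/r)\log\ell=O(k)$, which gives the stated bound. □

## 4. Concluding remarks

The equation form of (1) is essential for a bound sublinear in $U$. For the set $\{0,1,\dots,T\}$ with an unknown $T\le U$, an oracle may always answer with a unit step. An algorithm that queries only feasible points then needs $T$ calls. Our algorithms avoid this because they can build new feasible points from stored vectors. For the same reason, they do not follow the edges of the integer hull, and they imply no bound on its diameter.

It remains open whether the ordinary oracle alone yields polynomial time. With $K=2$, building and climbing one ladder takes time polynomial in $\sigma$ and $|Z|$, so the only superpolynomial cost is the number of rebuilds. By Theorem 3.1(b), a negative answer would imply that shortest lattice vectors cannot be approximated within a polynomial factor in deterministic polynomial time.
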